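# A Short Proof of the Strong Ekeland Variational Principle

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Georgiev [11] strengthened the variational principle of Ekeland [9] as follows. If $f$ is a proper, lower semicontinuous function, bounded below on a complete metric space, and $\gamma>0$, then there is a point $a$ such that $f+\gamma d(a,\cdot)$ attains its minimum at $a$ and every minimizing sequence of this function converges to $a$. The position of $a$ relative to a given point is controlled as in Ekeland's theorem, up to an arbitrarily small error. Georgiev's proof starts from a generalized form of the Drop theorem of Daneš [5], passes through two forms of a lemma of Phelps, and embeds the metric space in a Banach space. Another proof follows from the generic principle of Deville, Godefroy and Zizler [6].

The simplest proof known to us is that of Turinici [17], reproduced in a more general setting by Cobzaş [4, Theorem 3.13]. It applies the ordinary principle with a constant $\lambda$ slightly smaller than $\gamma$, so the existence of $a$ rests on the proof of that principle. In the usual proof (see [10]) one introduces the sets
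$$S(x)=\{y: f(y)+\lambda d(x,y)\le f(x)\},$$
checks that they are closed and that $y\in S(x)$ implies $S(y)\subset S(x)$, and almost minimizes $f$ over $S(x_n)$ to get $x_{n+1}$. One then shows that the sets $S(x_n)$ shrink to a point $a$ and that $S(a)=\{a\}$.

Here we keep Turinici's smaller constant and dispense with that construction. We let $x_{n+1}$ almost minimize $f+\lambda d(x_n,\cdot)$ over the whole space. The inequality expressing this choice, tested at $x_n$, shows that the sequence converges. The same inequality, tested at an arbitrary point, shows that the limit is the required point. No order relation, auxiliary sets, intersection theorem or earlier variational principle is needed.

Section 1 contains this proof and the statements of its consequences. In Section 2 we derive the ordinary principle and the other strong theorems of [11], the geometric ones with linear estimates. Section 3 gives an application to well-posed problems on bounded complete metric spaces.

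The iteration itself is of a familiar kind. It is a proximal point method with summable errors (compare Rockafellar [14]), and proximal methods with distance-like penalties have been studied by Attouch and Soubeyran [1] and Bento and Soubeyran [2]. In finite dimensions Hiriart-Urruty [12] obtained an Ekeland point by one exact minimization of $f+\lambda\|\cdot-x_0\|$, and our argument can be seen as an inexact repetition of his step. Successive approximate minimization, with accumulating penalties, also underlies the principle of Borwein and Preiss [3]. More recently, Ekeland points have been obtained from exact proximal points of geodesically convex functions [8] and from gradient flows [7], in both cases assuming that these exist. What we add is the observation that the inexact iteration proves Georgiev's theorem directly and in full generality.

## 1. THE STATEMENTS

A function $f:M\to\mathbb R\cup\{+\infty\}$ is *proper* if it is finite at some point. For subsets $A,B$ of a metric space, put $d(x,A)=\inf_{y\in A}d(x,y)$ and $d(A,B)=\inf_{x\in A}d(x,B)$.

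Assertions (1)–(3) below form Theorem 1.5 of [11].

**Theorem 1.1** (strong Ekeland variational principle). *Let $(M,d)$ be a complete metric space and let $f:M\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. For any $\gamma>0$, $\delta>0$ and $x_0\in M$ there is a point $a\in M$ with $f(a)<+\infty$ such that*

(1) *$f(a)<f(x)+\gamma d(a,x)$ for every $x\in M$, $x\ne a$;*

(2) *$f(a)+\gamma d(a,x_0)<f(x_0)+\delta$;*

(3) *$y_n\to a$ whenever $\{y_n\}\subset M$ and $f(y_n)+\gamma d(a,y_n)\to f(a)$.*

*Moreover, for some $\kappa>0$,*
$$f(x)+\gamma d(a,x)-f(a)\ge\kappa\, d(a,x)\qquad\text{for every }x\in M.\tag{4}$$

**Proof.** We may assume that $\inf f=0$. We may also assume that $f(x_0)<+\infty$, since otherwise (2) imposes no condition and $x_0$ can be replaced by a point where $f$ is finite. Take $\lambda\in(0,\gamma)$ close to $\gamma$ and $\varepsilon>0$ small, so that
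$$\frac{\gamma}{\lambda}\,\bigl(f(x_0)+\varepsilon\bigr)<f(x_0)+\delta .$$

Given $x_n$, the function $f+\lambda d(x_n,\cdot)$ has a finite infimum, so we can choose $x_{n+1}$ with
$$f(x_{n+1})+\lambda d(x_n,x_{n+1})\le f(x)+\lambda d(x_n,x)+2^{-n-1}\varepsilon\qquad\text{for every }x\in M.\tag{5}$$
Putting $x=x_n$ in (5) and adding the resulting inequalities, we get
$$f(x_n)+\lambda\sum_{k<n}d(x_k,x_{k+1})\le f(x_0)+\varepsilon.\tag{6}$$
Since $f\ge0$, the series $\sum d(x_k,x_{k+1})$ converges, so $x_n$ converges to some $a\in M$. Let $n\to\infty$ in (5) and (6). By lower semicontinuity and the triangle inequality,
$$f(a)\le f(x)+\lambda d(a,x)\quad\text{for every }x\in M,\qquad\quad f(a)+\lambda d(a,x_0)\le f(x_0)+\varepsilon .$$
The first inequality is (4) with $\kappa=\gamma-\lambda$, and (4) gives (1) and (3). The second, multiplied by $\gamma/\lambda>1$, gives (2), because $f(a)\ge0$. ∎

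**Remark.** Suppose that $\Delta=f(x_0)-\inf f$ is finite. The proof allows every positive $\kappa<\gamma\delta/(\Delta+\delta)$. Both (4) and this threshold are already implicit in Turinici's argument as presented in [4].

The threshold cannot be raised. For $\Delta>0$ take $\ell=(\Delta+\delta)/\gamma$, $M=[0,\ell]$, $f(x)=\Delta(1-x/\ell)$ and $x_0=0$. Then (2) excludes $a=\ell$, and (4) at $x=\ell$ gives $\kappa\le\gamma-\Delta/\ell=\gamma\delta/(\Delta+\delta)$. It is also known that the error $\delta$ in (2) cannot be removed in general, even if $<$ is replaced by $\le$ (Suzuki [15, 16]).

The next theorem contains the ordinary principle and Theorem 1.6 of [11].

**Theorem 1.2.** *Let $M$, $f$ and $\gamma$ be as in Theorem 1.1, and let $f(x_0)<+\infty$.*

(a) *There is a point $a$ satisfying (1) and $f(a)+\gamma d(a,x_0)\le f(x_0)$.*

(b) *If $f(x_0)<\inf f+\varepsilon$, there is a point $a$ satisfying (1), (3) and $d(a,x_0)<\varepsilon/\gamma$.*

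Now let $E$ be a real Banach space and let $B\subset E$ be nonempty, closed, bounded and convex. For $\varepsilon>0$ the set $B_\varepsilon=\{x: d(x,B)\le\varepsilon\}$ has the same four properties. The drop with vertex $z$ over $B$ is the convex set
$$D(z,B)=\{z+t(b-z): t\in[0,1],\ b\in B\}.$$
We also write $K=\{tb:t\ge0,\ b\in B\}$ and $K_\varepsilon=\{tc: t\ge0,\ c\in B_\varepsilon\}$.

The following three theorems correspond to Theorems 1.2, 1.4 and 1.7 of [11]. In each of them the linear estimate implies the convergence assertion of [11]: a sequence in the drop, cone or petal converges to $a$ if its distance from $A$ tends to zero.

**Theorem 1.3** (strong Drop theorem). *Let $B$ be as above, let $A\subset E$ be nonempty and closed, and let $0<\varepsilon<d(A,B)$. Suppose that $A\cap D(z,B_\varepsilon)\neq\emptyset$, and put $R=\operatorname{diam}D(z,B_\varepsilon)$. Then there is $a\in A\cap D(z,B_\varepsilon)$ such that $A\cap D(a,B_\varepsilon)=\{a\}$ and*
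$$\|x-a\|\le (R/\varepsilon)\,d(x,A)\qquad\text{for every }x\in D(a,B).$$

**Theorem 1.4** (strong Phelps lemma). *Let $B$ be as above, let $A\subset E$ be closed, and let $0<\varepsilon<d(0,B)$. Suppose that $A\cap(z+K_\varepsilon)$ is nonempty and bounded, and put $R=\sup_{c\in B_\varepsilon}\|c\|$. Then there is $a\in A\cap(z+K_\varepsilon)$ such that $A\cap(a+K_\varepsilon)=\{a\}$ and*
$$\|x-a\|\le (R/\varepsilon)\,d(x,A)\qquad\text{for every }x\in a+K.$$

For a real function $f$ on a metric space $M$, the petals of Penot [13], as generalized in [11], are the sets
$$P_{\gamma,\delta}(u,f)=\{x\in M: f(x)+\gamma d(u,x)\le f(u)+\delta\}.$$

**Theorem 1.5** (strong Flower Petal theorem). *Let $A$ be a closed subset of a complete metric space $M$, let $f:M\to\mathbb R$ be Lipschitz and bounded below on $A$, and let $\gamma,\delta>0$ and $x_0\in A$. Then there are $a\in A\cap P_{\gamma,\delta}(x_0,f)$ and $C>0$ such that*
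$$d(x,a)\le C\,d(x,A)\qquad\text{for every }x\in P_{\gamma,0}(a,f).$$
*In particular, $A\cap P_{\gamma,0}(a,f)=\{a\}$.*

The petal at $a$ is taken with second index $0$, as in the proof of [11, Proposition 2.5]. With a positive index the assertion fails for $f=0$ on $A=M=\mathbb R$.

## 2. THE IMPLICATIONS

We deduce each of Theorems 1.2–1.5 from a single application of Theorem 1.1. The choices of $f$ below are the customary ones (compare [11, 13]). The estimates are quantitative forms of the arguments in [11, Theorem 1.2 and Propositions 2.2 and 2.5].

**Proposition 2.1.** *Theorem 1.1 implies Theorem 1.2.*

**Proof.** (a) Apply Theorem 1.1 on the closed set $M_0=\{x: f(x)+\gamma d(x,x_0)\le f(x_0)\}$, which contains $x_0$. We get $a\in M_0$ satisfying (1) on $M_0$. If $x\in M$ and $f(x)+\gamma d(a,x)\le f(a)$, then $x\in M_0$ by the triangle inequality, and therefore $x=a$.

(b) Take $\delta=\inf f+\varepsilon-f(x_0)$. Then (2) gives $\gamma d(a,x_0)<\inf f+\varepsilon-f(a)\le\varepsilon$. ∎

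**Proposition 2.2.** *Theorem 1.1 implies the strong Drop theorem.*

**Proof.** The drop $D(z,B_\varepsilon)$ is closed. Indeed, let $z+t_n(c_n-z)\to y$ with $c_n\in B_\varepsilon$, where we may assume $t_n\to t\in[0,1]$. If $t=0$, then $y=z$. If $t>0$, then $c_n$ converges to a point $c\in B_\varepsilon$ and $y=z+t(c-z)$.

Put $\rho=d(A,B)$. Apply Theorem 1.1 with $M=A\cap D(z,B_\varepsilon)$, $f=d(\cdot,B)$ and $\gamma=(\rho-\varepsilon)/R$, and let $a$ be the resulting point. Suppose that $x=a+t(c-a)\in A$, where $t\in[0,1]$ and $c\in B_\varepsilon$. Then $x\in M$. Since $f$ is convex and $f(a)\ge\rho$,
$$f(x)+\gamma\|x-a\|\le(1-t)f(a)+t\varepsilon+t(\rho-\varepsilon)\le f(a).$$
By (1), $x=a$. Thus $A\cap D(a,B_\varepsilon)=\{a\}$.

Now let $x=a+t(b-a)$ with $b\in B$ and $0<t\le1$. Any $y$ with $\|y-x\|\le t\varepsilon$ equals $a+t(c-a)$, where $c=b+(y-x)/t\in B_\varepsilon$. So $y\in D(a,B_\varepsilon)$, and $y\ne a$ because $a\notin B_\varepsilon$. Hence $y\notin A$, and we obtain $d(x,A)\ge t\varepsilon\ge\varepsilon\|x-a\|/R$. ∎

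**Proposition 2.3.** *Theorem 1.1 implies the strong Phelps lemma.*

**Proof.** Since $0\notin B_\varepsilon$, the Hahn–Banach separation theorem gives $l\in E^*$ with $l\ge1$ on $B_\varepsilon$. The convex cone $K_\varepsilon$ is closed. Indeed, if $t_nc_n$ converges, with $t_n\ge0$ and $c_n\in B_\varepsilon$, then the numbers $t_n\le l(t_nc_n)$ are bounded, and we argue as for the drop.

Apply Theorem 1.1 with $M=A\cap(z+K_\varepsilon)$, $f=-l$ and $\gamma=1/R$. If $x=a+tc\in A$ with $t\ge0$ and $c\in B_\varepsilon$, then $x\in M$ and
$$f(x)+\gamma\|x-a\|\le f(a)-t+t=f(a),$$
so $x=a$ by (1).

Finally, let $x=a+tb$ with $b\in B$ and $t>0$. Any $y$ with $\|y-x\|\le t\varepsilon$ equals $a+tc$ for some $c\in B_\varepsilon$. As $c\neq0$, we have $y\notin A$. Therefore $d(x,A)\ge t\varepsilon\ge\varepsilon\|x-a\|/R$. ∎

**Proposition 2.4.** *Theorem 1.1 implies the strong Flower Petal theorem.*

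**Proof.** Apply Theorem 1.1 to $f$ on $A$. By (2), $a\in P_{\gamma,\delta}(x_0,f)$. Let $L$ be a Lipschitz constant of $f$. For $x\in P_{\gamma,0}(a,f)$ and $y\in A$, inequality (4) gives
$$\kappa\, d(a,y)\le f(y)+\gamma d(a,y)-f(a)\le f(x)+\gamma d(a,x)-f(a)+(L+\gamma)d(x,y)\le(L+\gamma)d(x,y).$$
Hence $d(x,a)\le\bigl(1+(L+\gamma)/\kappa\bigr)d(x,y)$. It remains to take the infimum over $y\in A$. ∎

## 3. AN APPLICATION OF THE STRONG EKELAND VARIATIONAL PRINCIPLE

The problem of minimizing $g$ over a closed set $A'$ is *well posed in the sense of Revalski* if it has a unique solution $a$, and $y_n\to a$ whenever $d(y_n,A')\to0$ and $g(y_n)\to g(a)$. Inequality (4) gives the denseness part of Revalski's theorem, as stated in [11, Theorem 3.1], together with an estimate. The perturbation is the one used in [11].

**Theorem 3.1.** *Let $X$ be a bounded complete metric space, let $A\subset X$ be nonempty and closed, let $f:X\to\mathbb R$ be lower semicontinuous and bounded below, and let $\varepsilon>0$. There are $a\in X$ and $\gamma,\kappa>0$ such that $A'=A\cup\{a\}$ and $g=f+\gamma d(a,\cdot)$ satisfy $d(a,A)\le\varepsilon$, $\sup|g-f|\le\varepsilon$ and*
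$$d(x,a)\le\max\Bigl\{d(x,A'),\ \frac{g(x)-g(a)}{\kappa}\Bigr\}\qquad\text{whenever }d(x,A')\le\varepsilon.$$
*In particular, the problem of minimizing $g$ over $A'$ is well posed in the sense of Revalski.*

**Proof.** Apply Theorem 1.1 on $M=\{x\in X:d(x,A)\le\varepsilon\}$ with $\gamma=\varepsilon/(1+\operatorname{diam}X)$. Then $d(a,A)\le\varepsilon$ and $\sup|g-f|\le\varepsilon$. For $x\in M$ the estimate follows from (4). If $x\notin M$ and $d(x,A')\le\varepsilon$, then $d(x,A')<d(x,A)$, so $d(x,A')=d(x,a)$. ∎
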